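# On the synchronization from random phases of rapidly mixing Kuramoto networks with lossy couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronization manifold of the first-order Kuramoto model with lossy couplings is locally stable under a known angle condition. Without an energy function, little is known about how much of the phase space it attracts. We study this question for networks of $N$ oscillators that mix in a bounded number of steps. This class contains dense graphs with a spectral gap and random graphs of polynomial degree, but no family of bounded degree. The relevant quantity is the *nodal admittance*, the gain-weighted sum of the complex coupling weights at a node. If the network is lightly loaded and its nodal admittances are nearly equal or nearly real, the manifold attracts all but a fraction $O(N^{-c})$ of the initial phases. The tolerances do not depend on $N$, and the phase shifts of the lines may be heterogeneous, with any fixed bound below $\pi/2$. Conversely, take any two distinct nodal admittances that are not both real. There are unloaded networks in the class, with only these two values, whose locally stable manifold attracts only a fraction $O(N^{-c})$. This can happen with an arbitrarily small uniform loss ratio.

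## I. Introduction

Kuramoto-type models describe the slow phase dynamics of inverter-based power networks and of many other oscillator systems. Line conductances introduce phase shifts in the couplings [2], [3]. These destroy the gradient structure on which the lossless theory rests, and no general energy function replaces it [4].

Ojo, Laib and Lestas [1] treat nonhomogeneous weights on noncomplete graphs by centre manifold theory. They prove that the synchronization manifold is locally asymptotically stable if the equilibrium line angles are below $\pi/2-\psi_{\max}$, where $\psi_{\max}$ is the largest phase shift. Whether a typical trajectory reaches this manifold is left open. Other stable states can coexist with it [5], [6]. The regions of attraction certified in [3] confine the phases to a half circle, so their volume is exponentially small.

For identical lossless oscillators, almost every trajectory synchronizes on good expanders [7] and on graphs of sufficiently large minimum degree [8]. Both results use the energy function. With a common phase shift, the complete graph of identical oscillators can be treated through its constants of motion [9]. The closest earlier result for noncomplete graphs is that of Nagpal, Nair, Strogatz and Parise [10]. It gives synchronization on dense Erdős–Rényi graphs with a restricted common phase shift, for initial phases taken from a smooth profile with nonzero order parameter. Basin sizes in the presence of phase shifts are also investigated in [11], [12]. The difficulty with uniformly random phases is that their order parameter is of size $N^{-1/2}$, which can be far below the error of a mean-field approximation.

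In this paper we estimate the volume of the region of attraction for large networks that mix in a bounded number of steps. We prove three results.

1. For lightly loaded networks whose nodal admittances are nearly equal or nearly real, the volume tends to one (Theorem 1). The losses and the spectral gap are not required to be small and large, respectively. The theorem therefore covers the standard networks that support chimera states [13], [14].
2. No other set of nodal admittances gives such a guarantee. Any two distinct values that are not both real occur in unloaded networks for which the volume tends to zero (Theorem 2).
3. If the linearization at incoherence has a dominant mode, then with high probability the local averages leave incoherence along a single deterministic orbit, up to a rotation and a time shift (Theorem 3). The first two results are derived from this one.

That orbit solves the Ott–Antonsen equation [15] in the nodewise form of [16], and we use the Möbius structure described in [9], [17]. Exit along the fastest unstable direction is classical in fixed dimension [18], and the role of the leading eigenvector in Kuramoto networks appears in [19]. Kuehn and Landi [20] relate the unstable manifolds of the homogeneous all-to-all model to the Ott–Antonsen manifold. Theorem 3 supplies the estimates, uniform in $N$, that heterogeneous lossy networks require.

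Section II introduces the model and Section III states the results. Examples and conclusions follow in Sections IV and V. The proofs are in the appendices.

## II. Preliminaries and Problem Setup

We write $\mathbf j$ for the imaginary unit, $\mathbf 1$ for the vector of ones, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $x\in\mathbb C^N$, $\|x\|$ is the Euclidean norm and $\|x\|_{\rm av}=N^{-1/2}\|x\|\le\|x\|_\infty$. Matrix norms are the induced ones. For real $x$, $\operatorname{osc}x=\max_ix_i-\min_ix_i$. Products and powers of vectors are taken entrywise, as are all moduli, conjugates and inequalities. The positive constants $c,C$ may change from line to line and never depend on $N$.

### A. Graph theory

The oscillators occupy the nodes $1,\dots,N$ of a connected undirected graph. Each edge has a lossless weight $b_{ij}=b_{ji}>0$, a lossy weight $a_{ij}=a_{ji}\ge0$, and a phase shift $\psi_{ij}=\arctan(a_{ij}/b_{ij})$. Both weights vanish for nonadjacent nodes.

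The Laplacian of a nonnegative matrix $A$ is $L_A=\operatorname{diag}(A\mathbf 1)-A$. We use Dobrushin's inequality: if $\Pi$ is stochastic and $\sum_l\min(\Pi_{il},\Pi_{jl})\ge c$ for all $i,j$, then $\operatorname{osc}(\Pi x)\le(1-c)\operatorname{osc}x$.

### B. Problem setup

The model of [1] is

$$\dot\delta_i=k_i\varpi_i-k_i\sum_j\big(b_{ij}\sin(\delta_i-\delta_j)-a_{ij}\cos(\delta_i-\delta_j)\big),\tag{1}$$

with gains $k_i>0$ and effective power injections $\varpi_i$. Define

$$\begin{gathered}W_{ij}=k_i(b_{ij}+\mathbf ja_{ij}),\qquad Q=\operatorname{Re}W,\qquad \omega_i=k_i\varpi_i,\\ w_i=\beta_i+\mathbf j\sigma_i=\sum_jW_{ij},\qquad \nu_i=\omega_i+\sigma_i .\end{gathered}\tag{2}$$

We call $w_i$ the *nodal admittance* of node $i$. It lies in $\mathbb H=\{w:\operatorname{Re}w>0,\ \operatorname{Im}w\ge0\}$. The number $\nu_i$ is the frequency of node $i$ when all phases agree, so $\operatorname{osc}\nu$ measures the loading. The network is *unloaded* if $\nu=0$.

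Put $\Omega=\operatorname{diag}(\omega_i)$ and $M=\mathbf j\Omega+\frac12W$. The vector $z=e^{\mathbf j\delta}$ solves

$$\dot\alpha=M\alpha-\tfrac12\,\overline{W\alpha}\;\alpha^2 .\tag{3}$$

We also consider (3) on the invariant polydisc $\|\alpha\|_\infty\le1$, where it is the Ott–Antonsen equation, and denote its flow by $\Phi_t$. The point $\alpha=0$ represents incoherence.

## III. Main Results

**Definition 1 (Basin volume).** A point $\delta^*$ is a *synchronous state* if the right-hand side of (1) at $\delta^*$ is the same for all $i$. Its synchronization manifold is $\mathcal Y_{\delta^*}=\{\delta^*+\varphi\mathbf 1:\varphi\in\mathbb T\}$. We write $\operatorname{vol}(\delta^*)$ for the probability that $\operatorname{dist}(\delta(t),\mathcal Y_{\delta^*})\to0$ when $\delta(0)$ is uniformly distributed on $\mathbb T^N$.

**Definition 2 (Rapid mixing).** Let $m\ge1$ be an integer and let $S\ge1$. A network belongs to the class $\mathcal R(m,S)$ if, for all $i,j$,

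$$a_{ij}\le Sb_{ij},\qquad \frac1{SN}\le\big(Q^m+Q^{m+1}\big)_{ij}\le\frac SN .\tag{4}$$

The first condition keeps $\psi_{\max}$ away from $\pi/2$. The second says that the influence of a node spreads evenly over the network in a bounded number of steps.

**Theorem 1 (Synchronization from random phases).** *For all $m,S$ there are $\varepsilon,c,C>0$ with the following property. Suppose a network in $\mathcal R(m,S)$ satisfies*

$$\operatorname{osc}\nu+\operatorname{osc}\sigma+\|\sigma\|_\infty\operatorname{osc}\beta\le\varepsilon .\tag{5}$$

*Then it has a synchronous state with $\operatorname{osc}\delta^*\le C\operatorname{osc}\nu$ and*

$$\operatorname{vol}(\delta^*)\ge1-CN^{-c}.$$

*Moreover, with probability at least $1-CN^{-c}$, the order parameter $|N^{-1}\sum_iz_i(t)|$ exceeds $0.99$ for all $t\ge C\log N$.*

See Appendix A for the proof.

**Remark 1.** The angle condition of [1] is governed by the worst line, whereas (5) involves only sums at nodes. The reason is the symmetry $a_{ij}=a_{ji}$. When the nodal admittances are equal, the conductances contribute a skew-adjoint operator to $M$. However large they are, they cannot make another pattern grow as fast as the in-phase one.

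For an unloaded network, the left-hand side of (5) vanishes exactly when the $w_i$ are all equal or all real. The next theorem shows that there is no third case.

**Theorem 2 (Converse).** *Let $p,q\in\mathbb H$ be distinct, with $\operatorname{Im}p>0$. There are $m,S,c,C$ and unloaded networks in $\mathcal R(m,S)$ of arbitrarily large size, with all $w_i\in\{p,q\}$, such that*

$$\operatorname{vol}(0)\le CN^{-c}.$$

*If $p=1+\mathbf j\tau$ with $0<\tau\le1/10$ and $q=2p$, the networks can be chosen with $a_{ij}=\tau b_{ij}$ on every edge.*

See Appendix B for the proof. In these networks $\delta^*=0$ satisfies the angle condition of [1], so $\mathcal Y_0$ is locally asymptotically stable. Nevertheless most trajectories carry a permanent loop flow. Theorems 1 and 2 immediately give the following classification.

**Corollary 1.** *For a nonempty set $\mathcal W\subset\mathbb H$, the following are equivalent.*

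1. *For all $m,S$, $\operatorname{vol}(0)\to1$ as $N\to\infty$, uniformly over unloaded networks in $\mathcal R(m,S)$ with nodal admittances in $\mathcal W$.*
2. *The set $\mathcal W$ is a single point or is contained in $\mathbb R$.*

**Remark 2.** If all lines have the same loss ratio, the local rule $k_i=1/\sum_jb_{ij}$ makes the nodal admittances equal. The last part of Theorem 2 shows that the gains matter even for very small losses. In those networks, halving the gains at the nodes with $w_i=q$ raises the basin volume from $O(N^{-c})$ to $1-O(N^{-c})$. In the corresponding unloaded lossless networks, the volume tends to one for both choices of gains.

Both theorems rest on a description of the trajectories that does not assume (5).

**Definition 3 (Dominant mode).** A pair $(W,\omega)$ has a *dominant mode with constant $D$* if there are $\kappa\in\mathbb C$ and $v,\ell\in\mathbb C^N$ with $\ell^\top v=1$ such that, with $\lambda=\operatorname{Re}\kappa$ and $g=1/D$,

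$$\begin{gathered}\|W\|_\infty,\ \|\omega\|_\infty,\ \|v\|_\infty,\ \|\ell\|_1\le D,\qquad\lambda\ge4g,\\ \|e^{tM}-e^{\kappa t}v\ell^\top\|_\infty\le De^{(\lambda-g)t}\qquad(t\ge0).\end{gathered}\tag{6}$$

In this case $Mv=\kappa v$ and $\ell^\top M=\kappa\ell^\top$. By Lemma 3 in Appendix E, the limit

$$\Gamma(x)=\lim_{s\to\infty}\Phi_s(xe^{-\kappa s}v),\qquad x\in\mathbb C,\tag{7}$$

exists. It satisfies $\Phi_t(\Gamma(x))=\Gamma(xe^{\kappa t})$ and $\Gamma(e^{\mathbf j\varphi}x)=e^{\mathbf j\varphi}\Gamma(x)$. Thus $\Gamma$ describes one orbit of (3) and its rotations.

For example, if $W\mathbf 1=w\mathbf 1$ and $\omega=-(\operatorname{Im}w)\mathbf 1$, then (3) reduces on constant vectors to $\dot\alpha=\frac12\bar w\alpha(1-|\alpha|^2)$. When $v=\mathbf 1$ this gives

$$\kappa=\bar w/2,\qquad \Gamma(x)=x\,(1+|x|^2)^{-\kappa/\operatorname{Re}w}\,\mathbf 1 .\tag{8}$$

**Theorem 3 (Selection of one orbit).** *Suppose a network in $\mathcal R(m,S)$ has a dominant mode with constant $D$. Fix $R\ge1$ and a deterministic $N\times N$ matrix $P$, and let $r(P)$ be the largest Euclidean norm of a row of $P$. Let $\delta(0)$ be uniform on $\mathbb T^N$ and put $X=\ell^\top z(0)$. With probability at least $1-CN^{-c}$, we have $N^{-1}\le|X|<1$ and*

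$$\big\|P\big(z(t)-\Gamma(Xe^{\kappa t})\big)\big\|_\infty\le N^{-c}\|P\|_\infty+r(P)\log N\tag{9}$$

*for all $t\ge0$ such that $|X|e^{\lambda t}\le R$. The constants depend only on $m,S,D,R$.*

See Appendix C for the proof.

**Remark 3.** Condition (4) forces the degrees to grow at least as a power of $N$ (Lemma 1). It cannot be replaced by a spectral gap alone. Take $N/5$ disjoint lossless pentagons of identical oscillators with unit weights, and add a complete graph with weights $\vartheta/N$. The twisted state of an isolated pentagon is exponentially stable modulo rotation. For small fixed $\vartheta$, it therefore has a neighbourhood that traps the pentagon whatever the other nodes do. The pentagons start in their neighbourhoods independently, each with a fixed positive probability, so $\operatorname{vol}(0)\le e^{-cN}$.

## IV. Examples

Choose $k_i=1/\sum_jb_{ij}$, so that $Q$ is a reversible stochastic matrix with stationary law $\pi$. Suppose that $\pi_i$ is comparable to $1/N$, that the second largest eigenvalue is at most $1-g_0$, and that $Q^{m_0}\le C/N$, with $g_0$ and $m_0$ fixed. The spectral expansion and the Cauchy–Schwarz inequality give

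$$\left|\frac{(Q^m+Q^{m+1})_{ij}}{\pi_j}-2\right|\le C\max_{-1\le x\le1-g_0}|x|^{m-2m_0}(1+x).$$

This is below $1$ for a fixed large $m$, so the mixing condition in (4) holds.

The case $m_0=1$ covers dense graphs with a spectral gap, meaning minimum degree at least $cN$ and comparable weights. The case $m_0=\lceil1/\eta\rceil$ covers graphs with comparable degrees whose nontrivial eigenvalues have modulus at most $N^{-\eta}$. With high probability these include Erdős–Rényi graphs whose mean degree is a positive power of $N$ [21]. On all these graphs, Theorem 1 applies to identical oscillators with any fixed common phase shift below $\pi/2$.

In particular, it applies to the rings of [6] with a fixed fraction of neighbours, to the nonlocal ring of [13], and to the two-population model of [14] with positive couplings. The sign of the phase shift is immaterial, by the reflection $\delta\mapsto-\delta$. For fixed parameters, all but a fraction $O(N^{-c})$ of the initial phases become nearly coherent in time $O(\log N)$ and then synchronize, although these networks support twisted or chimera states.

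The losses need not be uniform. On a $d$-regular graph from one of these families, take $k_i=1/d$. Draw $a_{ij}\in[0.3,0.9]$ and $b_{ij}\in[1.2,2.9]$ uniformly and independently, which are the conductance and susceptance ranges simulated in [1]. Bounded changes of the weights preserve (4) after enlarging $S$. By Hoeffding's inequality, the $w_i$ agree up to $O(\sqrt{\log N/d})$ with high probability. Theorem 1 then applies for large $N$ and every loading with $\operatorname{osc}\nu\le\varepsilon/2$.

## V. Conclusion

For rapidly mixing, unloaded networks, we have determined which sets of nodal admittances guarantee synchronization from random phases. They are the single points and the real sets. The guarantee persists under loads and imbalances of a size independent of $N$, and it allows any fixed bound below $\pi/2$ on the phase shifts. Theorem 2 does not say that every unbalanced network fails. For a given network with a dominant mode, the orbit (7) is the object to examine. We have not computed the constants, and networks of bounded degree and models with inertia are not covered.

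## Appendix A. Proof of Theorem 1

We use Theorem 3, Proposition 1 of Appendix D, and Lemmas 1–3 of Appendix E.

Pass to a rotating frame in which $\nu_1=0$, so that $\|\omega+\sigma\|_\infty\le\varepsilon$. By (5), either $\|\sigma\|_\infty\le\sqrt\varepsilon$ or $\operatorname{osc}\beta\le\sqrt\varepsilon$. In each case we find a reference pair $(W_0,\omega_0)$, within $C\sqrt\varepsilon$ of $(W,\omega)$ in the $\infty$-norm, with two properties:

- It has a dominant mode whose constant depends only on $m,S$.
- The $\infty$-distance from $\Gamma_0(R)$ to the circle $\mathcal S=\{e^{\mathbf j\varphi}\mathbf 1\}$ tends to zero as $R\to\infty$, uniformly over $\mathcal R(m,S)$.

*Case 1: $\|\sigma\|_\infty\le\sqrt\varepsilon$.* Take $W_0=Q$ and $\omega_0=0$. Let $r$ and $v$ be the Perron eigenvalue and eigenvector in Lemma 1. The matrices $\operatorname{diag}(v)^{-1}e^{t(Q-rI)/2}\operatorname{diag}(v)$ form a stochastic semigroup, with entries at least $c/N$ at $t=1$. Dobrushin's inequality gives (6) with $\kappa=r/2$.

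For $x>0$, the orbit $\alpha(t)=\Gamma_0(xe^{\kappa t})$ has entries in $[0,1)$ and satisfies

$$\tfrac{d}{dt}\operatorname{artanh}\alpha_i=\tfrac12(Q\alpha)_i\ge0 .$$

Since $\Gamma_0(x)=xv+O(x^3)$, there is a fixed small $x$ for which all $\alpha_i(0)\ge c$. From then on the derivative above is at least $c$, so $\alpha_i\to1$ uniformly.

*Case 2: $\operatorname{osc}\beta\le\sqrt\varepsilon$.* Take $W_0=W+\operatorname{diag}(w_1-w_i)$ and $\omega_0=-\sigma_1\mathbf 1$. Then

$$M_0=\tfrac12\bar w_1I-\tfrac12A,\qquad A=L_Q+\mathbf jL_{\operatorname{Im}W}.$$

Let $\pi$ be the probability vector with $\pi_i\propto1/k_i$. Both Laplacians annihilate $\mathbf 1$ and are self-adjoint for the inner product weighted by $\pi$. By Lemma 1(c), the remaining eigenvalues of $L_Q$ are at least $c$. If $\pi^\top x(0)=0$, then $x(t)=e^{-tA/2}x(0)$ therefore satisfies

$$\tfrac d{dt}\|x\|_\pi^2=-\langle x,L_Qx\rangle_\pi\le-c\|x\|_\pi^2 .$$

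For a small fixed $g>0$, the vector $y=e^{2gt}x$ thus obeys $\|y\|_{\rm av}\le C\|x(0)\|_\infty$. Since $\beta_i\ge c$, it also obeys $\frac d{dt}|y|\le CQ|y|$. Lemma 2 gives $\|y(t)\|_\infty\le C(1+t)^m\|x(0)\|_\infty$. Hence $\|e^{-tA/2}-\mathbf 1\pi^\top\|_\infty\le Ce^{-gt}$, which gives (6) with $v=\mathbf 1$ and $\ell=\pi$. The second property follows from (8).

*Conclusion.* Let $\vartheta$ be the constant of Proposition 1, and let $\vartheta_1$ be a small multiple of $\vartheta^4$. Choose $R$ so that $\Gamma_0(R)$ is within $\vartheta_1$ of $\mathcal S$. By Lemma 3(c), for small $\varepsilon\le\vartheta^4$ the network has a dominant mode and $\Gamma(R)$ is within $2\vartheta_1$ of $\mathcal S$.

Apply Theorem 3 with $P=Q$, noting that $r(Q)\log N\to0$ by Lemma 1(b). With probability at least $1-CN^{-c}$, there is a time $T\le C\log N$ with $|X|e^{\lambda T}=R$ and

$$\|Q(z(T)-e^{\mathbf j\varphi}\mathbf 1)\|_\infty\le C\vartheta_1\le\vartheta^4$$

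for some $\varphi$. Multiplying by $e^{-\mathbf j\varphi}$ and taking real parts gives hypothesis (21) of Proposition 1. That proposition yields all the assertions. $\blacksquare$

## Appendix B. Proof of Theorem 2

A fast-growing hub will seed five slower cells arranged in a ring. The seeds have different amplitudes, so the cells become coherent at different times. The losses turn these delays into phase differences.

*Step 1: networks of groups.* Let $\mathsf W$ be a fixed irreducible matrix with entries in $\mathbb H\cup\{0\}$ and a nonzero diagonal entry. Suppose that $\mathsf W_{ab}/k_a$ is symmetric for some gains $k_a>0$. Replace each index by a group of $n$ nodes. Put $W_{ij}=\mathsf W_{ab}/n$ between different groups $a,b$, and $W_{ij}=\mathsf W_{aa}/(n-1)$ between distinct nodes of group $a$. Throughout, $\omega=-\sigma$.

These networks are unloaded, and their nodal admittances are the row sums of $\mathsf W$. Since $\operatorname{Re}\mathsf W$ is primitive, they lie in one class $\mathcal R(m,S)$ for all large $n$.

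On vectors that are constant on groups, (3) reduces to the same equation for $\mathsf W$. On vectors with zero sum in each group, $M$ acts diagonally, with eigenvalues of nonpositive real part. Hence a dominant mode of $\mathsf W$ gives one for the network, with the same $\Gamma$ and a constant independent of $n$.

*Step 2: a cell.* We define a matrix of size one or two, called the cell, and a hub admittance $w_h$:

- If $\operatorname{Re}q>\operatorname{Re}p$, the cell is $(p)$ and $w_h=q$.
- If $\operatorname{Re}q\le\operatorname{Re}p$, the cell is $\begin{pmatrix}p-\epsilon q&\epsilon q\\ q&0\end{pmatrix}$, with gains $1,1/\epsilon$ and small $\epsilon>0$, and $w_h=p$.

We first record a stability estimate. Let $H$ be the field $\mathsf W\alpha$ acting on the cell, and allow bounded perturbations of size $\eta$ in $H$ and $\omega$. With $\alpha_i=r_ie^{\mathbf j\varphi_i}$, equation (3) reads

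$$\tfrac d{dt}(1-r_i^2)=-(1-r_i^2)\operatorname{Re}(H_i\bar\alpha_i),\qquad \dot\varphi_i=\omega_i+\tfrac12(r_i+r_i^{-1})\operatorname{Im}(H_ie^{-\mathbf j\varphi_i}).$$

Near the circle $\mathcal S=\{e^{\mathbf j\varphi}\mathbf 1\}$ we have $\operatorname{Re}(H_i\bar\alpha_i)\ge c$ and

$$\dot\varphi=-L_{\operatorname{Re}\mathsf W}\varphi+O\big(\max_i(1-r_i)+(\operatorname{osc}\varphi)^2+\eta\big).$$

If the cell starts within a small distance $\eta_0$ of $\mathcal S$ and $\eta$ is small, it follows that

$$1-r_i\le C\eta_0e^{-ct},\quad \operatorname{osc}\varphi\le C(\eta_0e^{-ct}+\eta),\quad|\dot\varphi_i|\le C(\eta_0e^{-ct}+\eta).\tag{10}$$

The constants are uniform for small $\epsilon\ge0$.

Write $\kappa_h=\bar w_h/2$, $\lambda_h=\operatorname{Re}\kappa_h$ and $\beta_h=2\lambda_h$. We claim that the cell has a dominant mode $(\kappa,v,\ell)$ with

$$0<\lambda<\lambda_h,\qquad\operatorname{Im}\kappa\ne0,\qquad\ell_1\ne0,\tag{11}$$

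and that its orbit $\Gamma_{\rm cell}(xe^{\kappa t})$ converges to a point of $\mathcal S$ for every $x\neq0$. For the first cell this follows from (8).

For the second cell, start with $\epsilon=0$. The eigenvalues are $\kappa=\bar p/2$ and $-\mathbf j\operatorname{Im}q$. With $\Delta=\bar p-\bar q\ne0$, we have $\ell=(1,0)$ and $v=(1,q/(q+\Delta))$. Consequently

$$\frac{d\kappa}{d\epsilon}\Big|_{\epsilon=0}=\frac q2(v_2-1)=-\frac12\Big(\frac1q+\frac1\Delta\Big)^{-1}.$$

This has negative real part because $\operatorname{Re}q>0$ and $\operatorname{Re}\Delta\ge0$. So (11) holds for small $\epsilon>0$.

At $\epsilon=0$, the component $\alpha_1$ is given by (8), and after a rotation it tends to $1$ exponentially. The other component is $\alpha_2=\xi_1/\xi_2$, where

$$\dot\xi=\frac12\begin{pmatrix}-\mathbf j\operatorname{Im}q&q\alpha_1\\ \overline{q\alpha_1}&\mathbf j\operatorname{Im}q\end{pmatrix}\xi .$$

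The limiting matrix has eigenvalues $\pm\frac12\operatorname{Re}q$, and its unstable eigenvector is $(1,1)$. Thus either $\xi\to0$ or $\xi_1/\xi_2\to1$. The positive quantity $|\xi_2|^2-|\xi_1|^2$ is conserved, which excludes the first alternative. By Lemma 3(c) and (10) with $\eta=0$, convergence to a point of $\mathcal S$ persists for small $\epsilon$. Fix such an $\epsilon>0$.

*Step 3: assembly.* Take a hub group with gain $k_h$ and five copies of the cell, indexed by $a=1,\dots,5$. The first group of each cell has gain $1$. Put $\mu=1$, except in the last assertion of the theorem, where $\mu=p$. Define

$$s_a=-\frac{2\pi a}{5\operatorname{Im}\kappa},\qquad d_a=e^{\lambda s_a}=e^{\kappa s_a}e^{2\pi\mathbf ja/5}.$$

Let $\varrho=e^{-\lambda t_1}$, where $t_1$ is large and $t_1\operatorname{Im}\kappa\in2\pi\mathbb Z$. Then $\varrho e^{\kappa t_1}=1$.

Join the first groups of cyclically adjacent cells by entries $\mu\sqrt\varrho$. Join the first group of cell $a$ to the hub, with entry $\mu\varrho d_a$ in its own row and $k_h\mu\varrho d_a$ in the hub row. Adjust the diagonal entries so that the cells keep their row sums and the hub has row sum $w_h$. For small $\varrho$ and $k_h$, the resulting matrix satisfies the requirements of Step 1. In the last assertion of the theorem, every nonzero entry is a positive multiple of $p$.

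*Step 4: the orbit.* First set $k_h=0$. For small $\varrho$ the dominant eigenvalue is $\kappa_h$, and the hub component of the orbit is

$$\alpha_h(t)=e^{\kappa_ht}(1+e^{\beta_ht})^{-\kappa_h/\beta_h}.$$

The cell components $y=(y^1,\dots,y^5)$ are $O(e^{\lambda_ht})$ as $t\to-\infty$, and

$$\dot y^a=M_{\rm cell}\,y^a+\tfrac12\mu\varrho d_a\alpha_h\mathbf e_1+O\big(\sqrt\varrho\,\|y\|+\|y\|^3\big),$$

where $\mathbf e_1$ is the first coordinate vector. Since $\lambda<\lambda_h$, Duhamel's formula holds from $-\infty$. With $E(t)=\varrho\min(e^{\lambda_ht},e^{\lambda t})$ and $B(t)=\sup_{s\le t}\|y(s)\|/E(s)$, it gives

$$B(t)\le C+C\sqrt\varrho\,(1+\max(t,0))B(t)+CE(t)^2B(t)^3.$$

By continuity, $B(t)\le C$ as long as $E(t)\le c$. Substitute this bound into Duhamel's formula and use (6) for the cell. For $t\ge0$ with $\varrho e^{\lambda t}\le c$, we get

$$y^a(t)=\varrho d_ae^{\kappa t}\Big[Kv+O\big(e^{-gt}+\sqrt\varrho(1+t)+\varrho^2e^{2\lambda t}\big)\Big],\tag{12}$$

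where

$$K=\frac{\mu\ell_1}2\int_{-\infty}^\infty e^{-\kappa t}\alpha_h(t)\,dt=\frac{\mu\ell_1}{2\beta_h}\,\mathrm B\Big(\frac{\kappa_h-\kappa}{\beta_h},\frac\kappa{\beta_h}\Big).$$

Here $\mathrm B$ is Euler's beta function. Both arguments have positive real part by (11), so $K\ne0$.

Fix $s'>0$ and a large $s$, and let $\varrho\to0$. By (12),

$$y^a(t_1-s)=d_aKe^{-\kappa s}v+O(e^{-3\lambda s})+o(1).$$

On $[t_1-s,t_1+s']$, the equation for $y^a$ differs from that of an isolated cell by $o(1)$. By Lemma 3(a),(b), the error $O(e^{-3\lambda s})$ grows to at most $C_{s'}e^{-2\lambda s}$. Since $s$ is arbitrary,

$$y^a(t_1+s')\longrightarrow\Gamma_{\rm cell}(d_aKe^{\kappa s'})=e^{2\pi\mathbf ja/5}\,\Gamma_{\rm cell}\big(Ke^{\kappa(s'+s_a)}\big).$$

As $s'\to\infty$, the right-hand side tends to $e^{\mathbf j(\varphi+2\pi a/5)}\mathbf 1$, with the same $\varphi$ for every $a$.

Fix a small $\vartheta>0$, depending only on the cell. Choose $s'$ large and then $\varrho$ small. Apply (10) with $\eta=O(\sqrt\varrho)$ for a further time $\log^2(1/\varrho)$. At the end of this time, every component of cell $a$ has modulus at least $1-\varrho^2$ and argument within $\vartheta$ of $\varphi+2\pi a/5$. By Lemma 3(c), we can choose $k_h>0$ so small that the orbit of the actual matrix passes within $\varrho^2$ of this state.

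*Step 5: trapping.* Apply Theorem 3 with $P$ the matrix that averages over groups. With probability at least $1-CN^{-c}$, at some time the group averages of $z$ are within $2\varrho^2$ of a rotation of the state just described. Absorb this rotation into $\varphi$.

Let $\mathcal A$ consist of the nodes of each cell $a$ that are then within $2\vartheta$ of $\varphi+2\pi a/5$. By Markov's inequality, $\mathcal A$ misses at most a fraction $C\varrho^2/\vartheta^2\le\varrho$ of each group in a cell. In the remainder of the proof, the constants are independent of $\varrho$, $k_h$ and $n$.

Without the hub, the twisted state with phases $2\pi a/5$ is synchronous. Indeed, the two ring terms cancel if $\mu=1$, and otherwise each cell is a single group and symmetry applies. Let $\omega^\circ$ be its frequency, and put $u_i=\delta_i-2\pi a/5-\omega^\circ t$ for $i\in\mathcal A$ in cell $a$.

The phase shifts inside cells are bounded away from $\pi/2$, and $2\pi/5+\arctan(1/10)<\pi/2$. So, while $\operatorname{osc}u\le5\vartheta$, the mean value theorem gives

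$$\dot u_i=\sum_{j\in\mathcal A}J_{ij}(t)(u_j-u_i)+O(\varrho),\qquad cQ_{ij}\le J_{ij}\le CQ_{ij}.$$

The unit-time propagator of the homogeneous part is stochastic. It dominates $e^{-C}\exp(cQ|_{\mathcal A})$ entrywise. Its $(i,j)$ entry is therefore at least $c\sqrt\varrho/n$ whenever $i$ and $j$ lie in equal or adjacent cells. Any two cells of a five-cycle are equal or adjacent to a common cell. Dobrushin's inequality now gives

$$\operatorname{osc}u(t+1)\le(1-c\sqrt\varrho)\operatorname{osc}u(t)+C\varrho ,$$

and at intermediate times the oscillation exceeds $\operatorname{osc}u(t)$ by at most $C\varrho$. Initially $\operatorname{osc}u\le4\vartheta$, so for small $\varrho$ it stays below $5\vartheta$ forever. Nodes of $\mathcal A$ in adjacent cells remain at least $2\pi/5-5\vartheta$ apart, and the solution does not approach $\mathcal Y_0$. $\blacksquare$

## Appendix C. Proof of Theorem 3

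We may assume that $N$ is large. Write $A\lesssim B$ for $A\le C(\log N)^CB$. Call an event *negligible* if its probability is at most $Ce^{-c\log^2N}$. Put

$$h=N^{-1/(8m)},\quad b=h\log N,\quad\theta=g/\lambda\in[c,\tfrac14],\quad T_*=\frac{\log N}\lambda,$$

and define $t_0\le T_*$ by $e^{\lambda t_0}=h\sqrt N$. Let $H=Wz$, and let $\zeta(t)=e^{\mathbf j\Omega t}z(0)$ be the uncoupled motion.

Besides the Hoeffding and Berry–Esseen inequalities, we use two standard facts.

- For the uniform measure on $\mathbb T^N$, a complex $L$-Lipschitz function satisfies $\mathbb P(|F-\mathbb EF|>s)\le4e^{-cs^2/L^2}$ and $\mathbb E|F-\mathbb EF|^2\le C\,\mathbb E\|\nabla F\|^2$ [22].
- For independent random signs $\epsilon_j$ and fixed $N\times N$ matrices $B_j$, we have $\mathbb P(\|\sum_j\epsilon_jB_j\|>s)\le2Ne^{-s^2/(2V)}$, where $V=\max(\|\sum_jB_jB_j^*\|,\|\sum_jB_j^*B_j\|)$ [23].

Since $\operatorname{diag}(k)^{-1}M$ is symmetric and the gains are comparable, the matrix in (6) obeys the same bound for its column sums, up to a constant. Hence the bound also holds in the Euclidean norm.

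The identity $\ell^\top(\kappa I-\mathbf j\Omega)=\frac12\ell^\top W$ gives $|\ell|^\top\le C|\ell|^\top Q$. Iterating $m$ times gives $|\ell_i|\le C/N$. Also $\|\ell\|_1\ge1/D$, so $\|\ell\|$ is comparable to $N^{-1/2}$. Apply Hoeffding's inequality to $X$ and the Berry–Esseen inequality to $\operatorname{Re}X$. With probability at least $1-CN^{-c}$,

$$h^{\theta/4}\le\sqrt N|X|\le\log N .\tag{13}$$

On this event, all the times in the theorem are at most $T_*$.

*Step 1: a linear estimate.* Define

$$G(t)=W\operatorname{diag}\big(z_j(0)^2e^{\mathbf j\omega_jt}\big)\overline W,\qquad G_*=\sup_{0\le t\le3T_*}\|G(t)\|.$$

The variables $z_j(0)^2$ are independent and symmetric. By Lemma 1(b), the matrix inequality above applies with $V\le Ch^4$. A union bound over a time grid of mesh $1/N$ shows that $\{G_*>h\}$ is negligible.

Let $U(t,s)$ be the propagator of the real-linear equation

$$\dot y=\mathcal L(t)y:=My-\tfrac12\zeta(t)^2\,\overline{Wy}.$$

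We claim that if $G_*\le3b$, then for $0\le s\le t\le T_*$ and $\bullet\in\{{\rm av},\infty\}$,

$$\|U(t,s)y_0\|_\bullet\le Ce^{\lambda(t-s)}\Big(|\ell^\top y_0|+\big(e^{-g(t-s)}+b\log N\big)\|y_0\|_\bullet\Big).\tag{14}$$

We start from the identity

$$e^{\tau M}=e^{\mathbf j\Omega\tau}+\tfrac12\int_0^\tau e^{(\tau-r)M}We^{\mathbf j\Omega r}\,dr.$$

Multiply it on the right by $\operatorname{diag}(\zeta(t)^2)\overline W$. On the left, multiply by $W$, or by $e^{-\kappa\tau}\ell^\top$ with $\tau=T_*$. For $t,\tau\le T_*$ this gives

$$\|We^{\tau M}\operatorname{diag}(\zeta(t)^2)\overline W\|\le Cbe^{\lambda\tau},\qquad\|\ell^\top\operatorname{diag}(\zeta(t)^2)\overline W\|\le Cb\|\ell\|.\tag{15}$$

Put $y(t)=U(t,s)y_0$ and $F=\sup_{s\le t\le T_*}e^{-\lambda(t-s)}\|y(t)\|_{\rm av}$. Duhamel's formula, (6) and (15) yield

$$\|Wy(t)\|_{\rm av}\le Ce^{\lambda(t-s)}\big(|\ell^\top y_0|+e^{-g(t-s)}\|y_0\|_{\rm av}+bT_*F\big).$$

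Since $\frac d{dt}|y|\le|Wy|$, integration gives the same bound for $\|y(t)\|_{\rm av}$. As $bT_*\to0$, we obtain $F\le C\|y_0\|_{\rm av}$, and then (14) in the averaged norm. Lemma 2 transfers it to the $\infty$-norm.

*Step 2: the fields stay small until $t_0$.* For $T\le t_0$, consider the function of $\delta(0)$

$$\Psi_T=b^{-1}\max\Big(G_*,\ \sup_{t\le T}\|H(t)\|_\infty\Big).$$

On the open set $\{\Psi_T<3\}$, we have $\|z(t)-\zeta(t)\|_\infty\le3bt$ for $t\le T$. Let $y(t)$ be the derivative of $z(t)$ with respect to $\delta(0)$ in a Euclidean unit direction. Then

$$\dot y=My-\tfrac12z^2\,\overline{Wy}-\bar Hzy=\mathcal Ly+f,\qquad\|f\|\le Cb\log N\,\|y\| .\tag{16}$$

By (14) and Gronwall's inequality, $\|y(t)\|\le Ce^{\lambda t}$. Moreover $\frac d{dt}|y|\le CQ|y|+3b|y|$ and $bt_0\to0$, so Lemma 2 applies. Multiplying its conclusion by $Q$ and using Lemma 1(b), we find

$$\|Wy(t)\|_\infty\le C(1+t)^mh^2+CN^{-1/2}e^{\lambda t}\le Ch .$$

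Thus each $H_i(t)$ with $t\le T$ is locally $Ch$-Lipschitz on $\{\Psi_T<3\}$. The function $G_*$ is $Ch^2$-Lipschitz, because $\|W\operatorname{diag}(\xi)\|\le Ch^2\|\xi\|$ by Lemma 1(b). It follows that $\min(\Psi_T,3)$ is $(C/\log N)$-Lipschitz on all of $\mathbb T^N$.

Let $\chi(s)=\min(1,\max(3-s,0))$. For $t\le T$, the function $\chi(\Psi_T)H_i(t)$ is globally $Ch$-Lipschitz. A common rotation of the initial phases multiplies it by $e^{\mathbf j\varphi}$, so its mean is zero. The event that its modulus exceeds $b/4$ is therefore negligible. Take a union bound over $i$ and over a time grid of mesh $1/N$, using $\|\dot H\|_\infty\le C$. Together with Step 1, this shows that $\{\frac12\le\Psi_T\le2\}$ is negligible, uniformly in $T$.

On the other hand, $\min(\Psi_T,3)$ lies within $1/4$ of its mean outside a negligible event. Hence this mean cannot equal $1$. It is continuous in $T$, and it is below $1$ at $T=0$ by Hoeffding's inequality. It is therefore below $1$ at $t_0$. Outside a negligible event, we conclude that

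$$\Psi_{t_0}\le2,\qquad\sup_{t\le t_0}\|z(t)-\zeta(t)\|_\infty\lesssim h.\tag{17}$$

*Step 3: the dominant coordinate at $t_0$.* The function $F_0=e^{-\kappa t_0}\ell^\top z(t_0)-X$ also has mean zero by rotation. By (16), its directional derivative is

$$\int_0^{t_0}e^{-\kappa t}\ell^\top\big(-\tfrac12\zeta^2\,\overline{Wy}+f\big)\,dt .$$

By (15) and (16), this is $\lesssim hN^{-1/2}$ in modulus on the event (17). Everywhere it is at most $N^C$. The Poincaré inequality gives $\mathbb E|F_0|^2\lesssim h^2/N$. By Chebyshev's inequality, with probability at least $1-CN^{-c}$,

$$|\ell^\top z(t_0)-Xe^{\kappa t_0}|\le h^{3/2}.\tag{18}$$

*Step 4: independent comparison oscillators.* For deterministic $x$ with $|x|\le N^{-1/2}\log N$, put $\alpha(t)=\Gamma(xe^{\kappa t})$ and $\hat H=W\alpha$. Define $\hat z$ by

$$\dot{\hat z}=\mathbf j\Omega\hat z+\tfrac12\big(\hat H-\overline{\hat H}\,\hat z^2\big),\qquad\hat z_i(0)=\frac{z_i(0)+\alpha_i(0)}{1+\overline{\alpha_i(0)}z_i(0)} .$$

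Each coordinate solves a Riccati equation whose solution maps are Möbius automorphisms of the disc, and $\alpha_i$ solves the same equation. So $\hat z_i(t)$ is a holomorphic function of $z_i(0)$ on the closed disc, with value $\alpha_i(t)$ at the origin. By the mean value property, the $\hat z_i(t)$ are independent with means $\alpha_i(t)$.

For $t\le T_*$, both $\hat z$ and $\alpha$ are $N^C$-Lipschitz in $(x,t)$. Apply Hoeffding's inequality on a grid of polynomial size. Outside a negligible event,

$$|u^\top(\hat z(t)-\alpha(t))|\le\|u\|\log N\tag{19}$$

holds for all these $x,t$, whenever $u$ is $\ell$ or a row of $W$ or $P$. Since the bound is uniform in $x$, we may now set $x=X$.

*Step 5: comparison.* Assume (13) and (17)–(19). Put $a(t)=|X|e^{\lambda t}$ and $y=z-\hat z$. By Lemma 3(b), $\|\alpha\|_\infty\le Ca$, and hence $\|\hat z-\zeta\|_\infty\le Ca$. Also $\ell^\top\alpha(t_0)=Xe^{\kappa t_0}+O(a(t_0)^3)$. It follows that

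$$\sup_{t\le t_0}\|y(t)\|_\infty\lesssim h,\qquad|\ell^\top y(t_0)|\lesssim h^{3/2}.$$

Let $\xi=W(\hat z-\alpha)$, so that $\|\xi\|_\infty\lesssim h^2$ by (19). Subtracting the equations for $z$ and $\hat z$ gives

$$\dot y=\mathcal Ly+\tfrac12(\xi-\bar\xi z^2)-\tfrac12\overline{Wy}\,(z^2-\zeta^2)-\tfrac12\overline{\hat H}(z+\hat z)y .$$

Put $Y(s)=e^{-\lambda s}\|y(t_0+s)\|_\infty$ and $\rho(s)=a(t_0+s)+\|y(t_0+s)\|_\infty$. By (14) and Duhamel's formula, there is $\Lambda=(\log N)^C$ such that

$$Y(s)\le\Lambda\big(he^{-gs}+h^{3/2}\big)+C\int_0^s\rho(r)Y(r)\,dr .\tag{20}$$

We only consider $s$ with $a(t_0+s)\le R$. By (13), these satisfy $e^{\lambda s}\le Rh^{-1-\theta/4}$, and therefore $he^{(\lambda-g)s}\le Ch^{3\theta/4}$.

Suppose that $Y(r)\le2\Lambda he^{-gr}+h^{1+\theta/2}$ on $[0,s]$. On this interval we then have

$$\|y(t_0+r)\|_\infty\lesssim h^{\theta/4},\qquad\int_0^s\rho\le C,\qquad\rho(r)\lesssim he^{\lambda r}.$$

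Gronwall's inequality applied to (20) gives

$$Y(s)-\Lambda he^{-gs}\lesssim h^{3/2}+h\int_0^s\rho(r)e^{-gr}dr\lesssim h^{1+3\theta/4}.$$

For large $N$ this is strictly stronger than the supposed bound. By continuity, that bound holds throughout. Hence $\|z-\hat z\|_\infty\lesssim h^{\theta/4}$ whenever $a(t)\le R$. Together with (19), this proves (9). $\blacksquare$

## Appendix D. Proposition 1 and its proof

The next result passes from near coherence to convergence of every oscillator. Its second step is related to the stable majority clusters that Ha and Ryoo [24] construct in the lossless all-to-all model.

**Proposition 1 (Capture).** *For all $m,S$ there is $\vartheta>0$ with the following property. A network in $\mathcal R(m,S)$ with $\operatorname{osc}\nu\le\vartheta^4$ has a synchronous state with $\operatorname{osc}\delta^*\le C\operatorname{osc}\nu$. Suppose that at some time $T$ a solution satisfies, for some $\varphi$,*

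$$\sum_jQ_{ij}\big(1-\cos(\delta_j(T)-\varphi)\big)\le\vartheta^4\quad\text{for all }i .\tag{21}$$

*Then its order parameter exceeds $0.99$ for all $t\ge T$. Unless $\delta(0)$ belongs to a fixed null set, the solution converges to $\mathcal Y_{\delta^*}$.*

*Proof.* The constants below are independent of $\vartheta$, which is taken small.

*Step 1: the synchronous state.* The right-hand side of (1) is $\nu-L_Q\delta+O((\operatorname{osc}\delta)^2)$, and the remainder has local Lipschitz constant $O(\operatorname{osc}\delta)$. By Lemma 1(c), $L_Q$ has a bounded inverse on $\mathbb R^N/\mathbb R\mathbf 1$ with the norm $\operatorname{osc}$. The contraction principle gives $\delta^*$, with some frequency $\omega^*$.

Put $u=\delta-\delta^*-\omega^*t\mathbf 1$. Then

$$\dot u_i=\sum_j\operatorname{Im}\big[\tilde W_{ij}(e^{\mathbf j(u_j-u_i)}-1)\big],\qquad\tilde W_{ij}=W_{ij}e^{\mathbf j(\delta_j^*-\delta_i^*)},\tag{22}$$

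where $Q/2\le\operatorname{Re}\tilde W\le2Q$. Let $\tilde L=L_{\operatorname{Re}\tilde W}$.

*Step 2: the main cluster persists.* Let $\mathcal A$ be the set of nodes within $\vartheta$ of $\varphi$ at time $T$. By (21),

$$\sum_{j\notin\mathcal A}Q_{ij}\le C\vartheta^2\quad\text{for all }i.\tag{23}$$

Summing over $i$ shows that $\mathcal A$ misses at most $C\vartheta^2N$ nodes.

Choose real lifts of the phases in $\mathcal A$ with oscillation at most $3\vartheta$ at time $T$, and put $y_i=u_i$ for $i\in\mathcal A$. For $i\notin\mathcal A$, let $y_i$ solve $\dot y_i=-(\tilde Ly)_i$, starting within the range of the other coordinates. While $\operatorname{osc}y\le1$, (22) and (23) give

$$\dot y=-\tilde Ly+O\big((\operatorname{osc}y)^2+\vartheta^2\big).$$

Lemma 1(c) and continuity imply $\operatorname{osc}y\le C\vartheta$ for all $t\ge T$. This proves the assertion on the order parameter.

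*Step 3: the remaining nodes.* Fix $o\in\mathcal A$, and put $\theta_i=u_i-u_o$ and $\tilde w_i=\sum_j\tilde W_{ij}$. By Step 2,

$$\dot\theta_i=\operatorname{Im}\big[\tilde w_i(e^{-\mathbf j\theta_i}-1)\big]+O(\vartheta).$$

The main term has exactly two zeros on $\mathbb T$, namely $0$ and $\theta_i^u=\pi+2\arg\tilde w_i$. They are uniformly separated, and the slopes there are $-\operatorname{Re}\tilde w_i\le-c$ and $\operatorname{Re}\tilde w_i\ge c$.

For a suitable $\vartheta'=C\vartheta$, each $\theta_i$ therefore either stays within $\vartheta'$ of $\theta_i^u$ for all $t\ge T$, or eventually stays within $\vartheta'$ of $0$. Let $\mathcal U$ be the set of nodes of the first kind. It is disjoint from $\mathcal A$.

If $\mathcal U$ is empty, then eventually $\operatorname{osc}u\le2\vartheta'$ for suitable lifts. The equation $\dot u=-\tilde Lu+O((\operatorname{osc}u)^2)$ then gives exponential convergence.

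*Step 4: the exceptional set is null.* Fix a nonempty $\mathcal U$ with $\max_i\sum_{j\in\mathcal U}Q_{ij}\le C\vartheta^2$, and fix $o\notin\mathcal U$. Let $\mathcal Z$ be the closed set of initial states of (22) such that, for all $t\ge0$, each $\theta_i$ is within $\vartheta'$ of $\theta_i^u$ on $\mathcal U$ and within $\vartheta'$ of $0$ elsewhere.

Suppose that two distinct points of $\mathcal Z$ differ only in one coordinate belonging to $\mathcal U$. With suitable lifts, the difference $\xi$ of their solutions satisfies $\operatorname{osc}\xi\le4\vartheta'$ for all $t$. By the mean value theorem,

$$\dot\xi_i=\sum_jJ_{ij}(t)(\xi_j-\xi_i),\qquad|J_{ij}|\le CQ_{ij}.$$

Here $J_{ij}\ge0$ for $i,j\notin\mathcal U$. For $i\in\mathcal U$ we have $\sum_jJ_{ij}=-\operatorname{Re}\tilde w_i+O(\vartheta)\le-c$. Hence $\xi_+=\max_{\mathcal U}|\xi_i|$ and $\xi_-=\max_{\mathcal U^c}|\xi_i|$ satisfy, almost everywhere,

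$$\dot\xi_+\ge c\,\xi_+-C\xi_-,\qquad\dot\xi_-\le C\vartheta^2(\xi_++\xi_-).$$

For a small fixed $c_1$ and sufficiently small $\vartheta$, the cone $\xi_-\le c_1\xi_+$ is invariant, and $\xi_+$ grows exponentially in it. Initially $\xi_-=0<\xi_+$. This contradicts $\xi_+-\xi_-\le\operatorname{osc}\xi\le4\vartheta'$.

By Fubini's theorem, $\mathcal Z$ is null. So is the union of its preimages under the integer-time maps of (22), over all choices of $\mathcal U$ and $o$. This union contains the initial state of every solution for which $\mathcal U\ne\emptyset$ in Step 3. $\blacksquare$

## Appendix E. Lemmas 1–3 and their proofs

**Lemma 1 (Consequences of mixing).** *Let a network belong to $\mathcal R(m,S)$, and put $h=N^{-1/(8m)}$.*

*(a) The ratios $k_i/k_j$ and the row and column sums of $Q$ lie in $[c,C]$. So do the Perron eigenvalue of $Q$ and the entries of a suitably scaled Perron vector. Also $|W|\le CQ$.*

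*(b) Every row and column of $Q$ has Euclidean norm at most $Ch^2$.*

*(c) We have $e^{Q/2}\ge c/N$ entrywise. If $Q/2\le A\le2Q$, then $\operatorname{osc}(e^{-tL_A}x)\le Ce^{-ct}\operatorname{osc}x$.*

*Proof.* Put $Z=Q^m+Q^{m+1}$. The matrix $Z_{ij}/k_i$ is symmetric, so (4) gives $k_i/k_j\le S^2$. If $Qv=rv$ with $v>0$, then $Zv=(r^m+r^{m+1})v$. By (4), $v_i/v_j\le S^2$ and $r^m+r^{m+1}\in[1/S,S]$. These bounds and $a_{ij}\le Sb_{ij}$ give (a).

Next, $(Q_{ij}Q_{ji})^m\le(Q^{2m})_{ii}\le S^2/N$. Hence $Q_{ij}\le Ch^4$, which together with (a) gives (b).

The exponential series gives $e^{Q/2}\ge cZ\ge c/N$. The stochastic matrix $e^{-L_A}$ dominates $e^{-C}e^{Q/2}$, so Dobrushin's inequality gives (c). $\blacksquare$

**Lemma 2 (Smoothing).** *Let a network belong to $\mathcal R(m,S)$. If a continuous function $y$ satisfies $|y(t)|\le C|y(0)|+C\int_0^tQ|y(s)|\,ds$, then*

$$|y(t)|\le C(1+t)^m\sum_{r=0}^{m-1}Q^r|y(0)|+C\Big(\int_0^t(t-s)^{m-1}\|y(s)\|_{\rm av}\,ds\Big)\mathbf 1 .$$

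*Proof.* Iterate the hypothesis $m$ times. In the last term, use $Q^m|y|\le S\|y\|_{\rm av}\mathbf 1$. $\blacksquare$

**Lemma 3 (The orbit).** *Let $W$ be any complex matrix and $\omega$ any real vector such that $(W,\omega)$ has a dominant mode with constant $D$. The constants below depend only on $D$, and on $R$ where indicated.*

*(a) If $\|\alpha\|_\infty,\|\alpha'\|_\infty\le\rho\le1$, then for $t\ge0$,*

$$\|\Phi_t\alpha\|_\infty\le C\rho e^{\lambda t},\qquad\|\Phi_t\alpha-e^{tM}\alpha\|_\infty\le C(\rho e^{\lambda t})^3,$$

$$\|\Phi_t\alpha-\Phi_t\alpha'\|_\infty\le Ce^{\lambda t}\exp(C\rho^2e^{2\lambda t})\|\alpha-\alpha'\|_\infty .$$

*(b) The limit (7) exists, with $\|\Gamma(x)\|_\infty\le C|x|$ and $\|\Gamma(x)-xv\|_\infty\le C|x|^3$. On $|x|\le R$, the map $\Gamma$ is $C_R$-Lipschitz and*

$$\|\Gamma(x)-\Phi_s(xe^{-\kappa s}v)\|_\infty\le C_Re^{-2\lambda s}\qquad\text{whenever }DRe^{-\lambda s}\le1.\tag{24}$$

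*(c) For all $R,\vartheta>0$ there is $\varepsilon=\varepsilon(D,R,\vartheta)>0$ with the following property. Every pair within $\varepsilon$ of $(W,\omega)$ in the $\infty$-norm has a dominant mode, with a constant depending only on $D$, whose orbit satisfies $\|\Gamma'(x)-\Gamma(x)\|_\infty\le\vartheta$ for $|x|\le R$.*

*Proof.* (a) The nonlinearity in (3) is cubic, and $\|e^{tM}\|_\infty\le Ce^{\lambda t}$. Duhamel's formula and continuity give the first bound while $\rho e^{\lambda t}\le c$. Afterwards it follows from $\|\Phi_t\alpha\|_\infty\le1$. Substituting it into Duhamel's formula gives the second bound, and Gronwall's inequality gives the third.

(b) For $s'>s$, part (a) gives

$$\Phi_{s'-s}(xe^{-\kappa s'}v)=xe^{-\kappa s}v+O(|x|^3e^{-3\lambda s}).$$

Apply $\Phi_s$ and use the third bound in (a). This shows that (7) converges and proves (24). The other assertions are limits of the bounds in (a).

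(c) By the Laplace transform of (6), the resolvent $(sI-M)^{-1}$ has $\infty$-norm at most $C$ outside the union of the two sets

$$\{|s-\kappa|<g/4\},\qquad\{\operatorname{Re}s<\lambda-g/2,\ |s|<4D\}.$$

By a Neumann series, the resolvent of the perturbed matrix $M'$ exists there and differs from it by $O(\varepsilon)$. The spectral projection $\Pi'$ of $M'$ for the first set is thus $v\ell^\top+O(\varepsilon)$. It has rank one, and its eigenvalue is $\kappa'=\kappa+O(\varepsilon)$. Integration around the second set gives

$$\|e^{tM'}-e^{\kappa't}\Pi'\|_\infty\le Ce^{(\lambda-g/2)t}.$$

This is a dominant mode with $v'=\Pi'v=v+O(\varepsilon)$.

Finally, choose $s$ so that the error in (24) is below $\vartheta/3$ for both pairs. Continuous dependence on the fixed interval $[0,s]$ gives the result for small $\varepsilon$. $\blacksquare$
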